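\documentclass{amsart}
\usepackage{amssymb}

\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\eps{\varepsilon}
\newcommand\cI{\mathcal{I}}
\newcommand\Xm{X_{\max}}
\newcommand\uS{\underline{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title[Fair sharing and stability for AIMD connections]{Fair sharing and maximal stability for intermittent AIMD connections in a communication network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{AIMD algorithm, bandwidth sharing, time-scale separation, stability, general file sizes, optimal transport}

\begin{document}

\begin{abstract}
We study a Markovian network in which connections arrive as Poisson processes, transmit a file, and leave. Each connection controls its own rate by the random Additive Increase, Multiplicative Decrease (AIMD) rule. Rates are fluid, start from zero and increase at a constant speed, and feedback is instantaneous. The loss intensity per unit of data is additive along the route, and the contribution of each node blows up non-integrably at its capacity. No separation of time scales is assumed. Two results are proved for any topology, any increase speeds, any decrease factors in $(0,1)$, and any file size distributions with finite means. First, on the fluid scale of a large population, the time-averaged rates are those of the weighted $2$-fair allocation, with explicit weights. Second, the network is stable if and only if the offered load of every node is below its capacity. The main tool is a transport inequality for the stationary law of the AIMD process. It gives a drift estimate which holds however the loss intensity fluctuates.
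\end{abstract}

\maketitle

\section{Introduction}

No part of the Internet computes how bandwidth is to be shared. Each TCP connection raises its rate until it suffers a loss, reduces it by a fixed factor, and starts again. Meanwhile, other connections begin and end.

Two families of models describe this system. Packet-level models follow the random sawtooth of the AIMD algorithm. Flow-level models, introduced by Massouli\'e and Roberts~\cite{MR}, follow only the files. They postulate that the rates maximize a utility function at every instant, in the spirit of Kelly \emph{et al.}~\cite{KMT}, usually one of the $\alpha$-fair utilities of Mo and Walrand~\cite{MW}. This postulate is called time-scale separation. It raises two questions.
\begin{enumerate}
\item Do random AIMD connections, which arrive, leave and create their own losses, realize such an allocation?
\item Can they carry every load that the capacities allow?
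\end{enumerate}

Graham and Robert~\cite{GR10} proposed a network model containing both levels. Each connection runs its own AIMD process, as in Dumas \emph{et al.}~\cite{DGR}, and ends at a rate depending on its throughput. They proved a mean-field limit for a population of ON-OFF users and described its equilibria by a fixed-point equation. Permanent connections had been treated in~\cite{GR09,GRV}. Such equations concern constant loss intensities, whereas the actual intensities fluctuate and are correlated with the rates. The dynamics can matter: for a drop-tail link, Baccelli \emph{et al.}~\cite{BCDM} found two different regimes for the same parameters.

Under time-scale separation, much is known about Question~2. For exponential file sizes, stability under the natural load condition is due to de Veciana \emph{et al.}~\cite{VLK} and to Bonald and Massouli\'e~\cite{BM}, and the fluid model was studied by Kelly and Williams~\cite{KW}. For other size distributions, see Massouli\'e~\cite{Mas} on proportional fairness and Bramson~\cite{Bra} on max-min fairness. Gromoll and Williams~\cite{GW} obtained fluid limits for general sizes, and Paganini \emph{et al.}~\cite{PTFA} proved the stability of the $\alpha$-fair fluid model.

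Time-scale separation was removed by Lin \emph{et al.}~\cite{LSS} and by Moallemi and Shah~\cite{MS}, for algorithms in which the sources compute their rates from prices or queue lengths. There, the utility function is built into the algorithm. An AIMD source observes only its own losses, and its rate is a random function of its history. To our knowledge, neither question had been answered for a network of such sources.

This paper answers both, for an open version of the model of~\cite{GR10}. Arrivals are Poisson, initial rates are zero, increase speeds are constant, and losses are additive along routes and keep the loads below given capacities. The topology is arbitrary, and file sizes need only have finite means. Roughly, the results are as follows.

For Question~1, let $n_k$ be the number of class $k$ connections. When the population is large, the class throughputs $x_k$, averaged over time, minimize
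\[
\sum_k a_k\,\psi(r_k)^2\,\frac{n_k^2}{x_k}
\]
under the capacity constraints. Here $a_k$ and $r_k$ are the AIMD parameters and $\psi$ is explicit. Within a large class, every subfamily receives a share proportional to its size (Theorem~\ref{thFair}). For exponential sizes, this yields the fluid model of~\cite{KW} with $\alpha=2$.

For Question~2, the network is stable if and only if each node is offered less than its capacity, however small the $a_k$ may be (Theorem~\ref{thStab}). The stationary number of connections then has a finite second moment.

Both results rest on Theorem~\ref{thTransport}. It describes the effect of losses on the quadratic Wasserstein distance between the empirical law of the rates and the stationary AIMD law. The resulting drift estimate is affine in the loss intensity. When it is summed over the classes, the unknown intensities combine into a term which is bounded above. This is a passivity property, of the kind used by Wen and Arcak~\cite{WA} for deterministic flow control. Wasserstein estimates for one AIMD process with a constant loss parameter were obtained by coupling in Chafa\"{\i} \emph{et al.}~\cite{CMP} and Bardet \emph{et al.}~\cite{BCGMZ}. To pass from fairness to stability, we adapt the Lyapunov function of~\cite{PTFA}.

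Section~\ref{secMod} defines the model. Section~\ref{secAIMD} proves the transport inequality and the drift estimate. Section~\ref{secFair} deals with fairness, and Section~\ref{secEqui} with stability.

\section{Markovian model for the open network}\label{secMod}

\subsection{Classes of connections, throughput, node load}

There are $J$ nodes, with capacities $\bar u_j>0$, and $K$ classes. The allocation matrix $A=(A_{jk})$ has non-negative entries and no zero column. A connection is described by its class, its rate $w\ge0$, and its residual file size $\sigma>0$.

Let $n_k$ be the number of class $k$ connections, $|n|=n_1+\cdots+n_K$, and let $X_k$ be the sum of the rates in class $k$. The load of node $j$ is
\[
u_j=\sum_{k=1}^K A_{jk}X_k\,.
\]
A state of the network is a finite family of connections such that $u_j<\bar u_j$ for all $j$. A vector $x\in\R_+^K$ is \emph{feasible} if $Ax\le\bar u$. The coordinates of feasible vectors are bounded by a constant $\Xm$.

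\subsection{Arrivals, departures, congestion control}

Class $k$ connections arrive as a Poisson process of rate $\lambda_k>0$. Their file sizes are i.i.d., positive and integrable, with tail function $\bar G_k$. These inputs are independent. The offered load of the class is
\[
\rho_k=\lambda_k\int_0^\infty \bar G_k(\sigma)\,d\sigma\,.
\]
A class $k$ connection starts with $w=0$, and then evolves as follows:
\begin{itemize}
\item its rate $w$ increases at speed $a_k>0$;
\item with intensity $w\beta_k(u)$ it suffers a loss, and $w$ jumps to $r_kw$, where $0<r_k<1$;
\item its residual size decreases at speed $w$, and it leaves when this size reaches $0$.
\end{itemize}
The losses of different connections are driven by independent Poisson point processes. Throughout the paper it is assumed that
\begin{equation}\label{loss}
\beta_k(u)=\delta_k+\sum_{j=1}^J A_{jk}\,d_j(u_j)\,,
\qquad
\int_0^{\bar u_j}d_j(v)\,dv=\infty\quad(1\le j\le J)\,,
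\end{equation}
where $\delta_k\ge0$ and $d_j:[0,\bar u_j)\to\R_+$ is continuous and non-decreasing. An example is $d_j(v)=v/(\bar u_j-v)$.

If the class $k$ sizes are exponential with parameter $\nu_k$, the residual sizes can be omitted, and a connection ends with intensity $\nu_kw$. This is the linear service rate of~\cite{GR10}.

\subsection{The Markov process}

\begin{proposition}
From any initial state, the process is defined for all times. On bounded time intervals, the loads a.s.\ stay away from the capacities.
\end{proposition}

\begin{proof}
The total loss intensity is bounded as long as $u_j\le\bar u_j-1/m$ for all $j$. The process can thus be constructed up to the limit $\zeta$, as $m\to\infty$, of the exit times from these sets.

Suppose that $\zeta<\infty$. Finitely many connections are involved. Their rates are non-negative and increase at bounded speed, so they converge as $t\uparrow\zeta$. Hence $u_j(t)\to\bar u_j$ for some $j$, and some connection using node $j$ has a positive limiting rate. This connection has no loss near $\zeta$, so it has finitely many losses before $\zeta$.

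On the other hand, $u_j(t)\ge\bar u_j-c(\zeta-t)$ for some finite random $c$. By~\eqref{loss}, the compensator of these losses is infinite at $\zeta$. A counting process is a.s.\ infinite where its continuous compensator is infinite, so $\P(\zeta<\infty)=0$.
\end{proof}

\subsection{The fair allocation}

For $0<r<1$, consider the Markov generator which maps $F$ to $F'(y)+y(F(ry)-F(y))$. It has an invariant probability density of the form $f(y)=\sum_{i\ge0}f_i\exp(-r^{-2i}y^2/2)$, with $\sum_i|f_i|<\infty$ and with mean
\[
\psi(r)=\sqrt{\frac2\pi}\,\prod_{i\ge1}\frac{1-r^{2i}}{1-r^{2i-1}}\,;
\]
see~\cite{DGR} and~\cite[Proposition~2.1]{GR09}. Thus $f$ is continuous and $O(e^{-y^2/2})$. With $g(y)=yf(y)$, invariance reads
\begin{equation}\label{balance}
f(z)=\int_z^{z/r}g(y)\,dy\,,\qquad z>0\,.
\end{equation}
By~\eqref{balance}, $f(y)e^{y^2/2}$ is non-decreasing, and a zero of $f$ in $(0,\infty)$ would also propagate to the right. Hence $f>0$ on $(0,\infty)$.

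Set $\kappa_k=a_k\psi(r_k)^2$. For $n\in\R_+^K$, the \emph{weighted $2$-fair allocation} $\phi(n)$ is the unique feasible minimizer of
\[
P_n(x)=\sum_{k:\,n_k>0}\kappa_k\frac{n_k^2}{x_k}
\]
such that $\phi_k(n)=0$ when $n_k=0$. It is homogeneous of degree $0$ and satisfies
\begin{equation}\label{optim}
\sum_{k:\,n_k>0}\frac{\kappa_kn_k^2}{\phi_k(n)^2}\,\bigl(x_k-\phi_k(n)\bigr)\le0
\qquad\text{for all feasible }x\,.
\end{equation}
The function $\phi_k$ is continuous on $\{n_k>0\}$. Indeed, if $n^m\to n$, then any limit point $x$ of $\phi(n^m)$ satisfies $P_n(x)\le P_n(x')$ for all positive feasible $x'$, and so minimizes $P_n$.

\subsection{Notations and conventions}

The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the parameters of the network, but never on the initial state. Subscripts indicate further dependence. We set
\[
\omega(n)=n\sqrt{\log(n+1)}\le n^{3/2}.
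\]
Drift inequalities are integrated up to the exit times used above, and these are then sent to infinity. This is legitimate because the test functions, and the upper bounds retained for their drifts, are bounded by polynomials in the number of connections.

\section{Analysis of the AIMD mechanism}\label{secAIMD}

In this section $r\in(0,1)$ is fixed, $\psi=\psi(r)$, and $Y$ has density $f$.

\subsection{A transport inequality}

\begin{theorem}\label{thTransport}
Let $W\ge0$ be a bounded random variable, and define $\chi(x)\in[0,\infty]$ by $\P(Y>\chi(x))=\P(W>x)$. Then
\begin{equation}\label{transport}
\E\biggl[W\int_{rW}^{W}\bigl(x-\chi(x)\bigr)\,dx\biggr]
\ \ge\ \E W-\psi+\frac{(\E W-\psi)^2}{2\psi}\,.
\end{equation}
\end{theorem}

The map $\chi$ is the monotone transport from $W$ to $Y$. Formally, the left side is the speed at which losses of intensity $W$ reduce half the squared Wasserstein distance between the two laws. Additive increase at unit speed raises this quantity at speed $\E W-\psi$.

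\begin{proof}
The notation introduced in this proof is local to it.

We may take $W=S(Y)$ with $S$ non-decreasing. Then $\chi(x)$ is the length of $\{z:S(z)\le x\}$, so that
\[
\int_{rS(y)}^{S(y)}\chi(x)\,dx=\int_0^y\bigl[S(y)-\max(S(z),rS(y))\bigr]\,dz\,.
\]
Hence both sides of~\eqref{transport} are continuous under a.e.\ convergence of non-decreasing functions $S$ bounded by $C(1+y)$. It is therefore enough to prove~\eqref{transport} when $S$ is an increasing homeomorphism of $\R_+$ with finitely many affine pieces. Then $\chi=S^{-1}$. Set
\[
\xi(y)=S(y)-y\,,\qquad \Xi(y)=\int_0^y\xi\,,\qquad \eta(y)=\int_{ry}^y\xi\,,
\]
and let $\Phi$ be the left side of~\eqref{transport} minus $\E W-\psi$. By~\eqref{balance},
\begin{equation}\label{window}
\int fF=\int g(x)\int_{rx}^xF(s)\,ds\,dx
\end{equation}
for $F$ of polynomial growth. In particular $\E W-\psi=\int f\xi=\int g\eta$. Since $\int g=\psi$, by the Cauchy--Schwarz inequality it suffices to prove that
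\begin{equation}\label{goal}
\Phi\ge\frac12\int g\eta^2\,.
\end{equation}

\medskip\noindent\emph{Step 1: interpolation.}
We use the Hopf--Lax interpolation of optimal transport, see Villani~\cite{Vil}. For $0<t\le1$, let
\[
\Xi_t(x)=\min_{y\ge0}\Bigl[\Xi(y)+\frac{(x-y)^2}{2t}\Bigr]\,,\qquad S_t(y)=y+t\xi(y)\,.
\]
The map $S_t$ is an increasing homeomorphism, and the minimum is attained at $y=S_t^{-1}(x)$. Thus $\Xi_t'=p_t:=\xi\circ S_t^{-1}$ and $\partial_t\Xi_t=-p_t^2/2$. It follows that
\begin{equation}\label{Delta}
\Delta_t:=\Xi-\Xi_t=\frac12\int_0^tp_s^2\,ds\,,\qquad \Delta_t'=\xi-p_t\,.
\end{equation}
Since $S_t$ fixes the zeros of $\xi$, the functions $p_t$ and $\xi$ have the same sign at each point, and $\Delta_t$ vanishes where $\xi$ does. Moreover $p_1(x)=x-\chi(x)$, so
\[
\Phi=\int fS\,\bigl[\Xi_1(S)-\Xi_1(rS)\bigr]-\int g\eta\,.
\]

Choose
\[
\theta=\sqrt r\,(1-r)\,,\qquad\text{so that}\qquad \theta\le1-r\quad\text{and}\quad\theta<2/5\,.
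\]
We have $\Xi_1(S(y))=\Xi(y)+\xi(y)^2/2$. By convexity of the square,
\[
\Xi_1(rS(y))\le\Xi_\theta(ry)+\frac{r^2\xi(y)^2}{2(1-\theta)}\le\Xi_\theta(ry)+\frac r2\,\xi(y)^2\,.
\]
Therefore
\begin{equation}\label{step1}
\Phi\ge\int f\xi\eta+\frac{1-r}2\int fS\xi^2+\int f(y)S(y)\Delta_\theta(ry)\,dy\,.
\end{equation}

\medskip\noindent\emph{Step 2: extraction of a square.}
Let $c_1=1$ and $c_2=(1+r)/2$. Write $\xi=\xi_1-\xi_2-\xi_3$, where
\[
\xi_1=\xi^+,\qquad \xi_2(y)=\xi^-(y)\ind{S(y)>c_2y}\,,\qquad \xi_3(y)=\xi^-(y)\ind{S(y)\le c_2y}\,.
\]
Set $I_i(x)=\int_{rx}^xS\xi_i^2$ and $I_i=\int fS\xi_i^2$. By~\eqref{window}, $I_i=\int g(x)I_i(x)\,dx$. Define also
\[
B_i(y)=\int_y^{y/r}g(x)\int_{rx}^y\xi_i(s)\,ds\,dx
=\int_{ry}^y\xi_i(s)\int_y^{s/r}g(x)\,dx\,ds\ \ge0\,.
\]
These functions vanish at $0$ and have Gaussian decay. By~\eqref{balance}, a.e.,
\begin{equation}\label{Bprime}
B_i'(y)=f(y)\xi_i(y)-g(y)\int_{ry}^y\xi_i\,.
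\end{equation}

Both $\int f\xi\eta$ and $\frac12\int g\eta^2$ are integrals of $\xi(z)\xi(s)$ over $\{rs<z<s\}$. The respective weights are $\int_s^{s/r}g$ and $\int_s^{z/r}g$. Substituting $z=ry$ in the difference gives
\begin{equation}\label{step2}
\int f\xi\eta-\frac12\int g\eta^2=r\int\xi(ry)\,(B_1-B_2-B_3)(y)\,dy\ \ge\ -E_1-E_2-E_3\,,
\end{equation}
where
\[
E_1=r\int\xi^-(ry)B_1(y)\,dy\,,\qquad E_i=r\int\xi^+(ry)B_i(y)\,dy\quad(i=2,3)\,.
\]
By~\eqref{step1} and~\eqref{step2}, inequality~\eqref{goal} will follow from
\begin{equation}\label{remains}
E_1+E_2+E_3\le\frac{1-r}2\,(I_1+I_2+I_3)+\int f(y)S(y)\Delta_\theta(ry)\,dy\,.
\end{equation}

\medskip\noindent\emph{Step 3: the term $E_3$.}
For $rs<z<s$ we have $\int_{z/r}^{s/r}g\le f(s)$. Since $S$ is increasing, we also have $\xi^+(z)\le(S(s)-z)^+$. Hence
\[
E_3\le\frac12\int f(s)\,\xi_3(s)\,\bigl((S(s)-rs)^+\bigr)^2\,ds\,.
\]
If $rs<S(s)\le c_2s$, then $S(s)-rs\le\xi_3(s)$ and $S(s)-rs\le(1-r)S(s)$. Thus
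\begin{equation}\label{E3}
E_3\le\frac{1-r}2\,I_3\,.
\end{equation}

\medskip\noindent\emph{Step 4: the terms $E_1$ and $E_2$.}
The functions $\Delta_{t,\pm}=\Delta_t\ind{\pm\xi>0}$ are locally Lipschitz. By~\eqref{Delta}, $\xi^\pm=p_t^\pm\pm\Delta_{t,\pm}'$ a.e. For $t\le\theta$, integration by parts and~\eqref{Bprime} give
\begin{align*}
E_1&\le r\int p_t^-(ry)B_1(y)\,dy+\int f(y)\xi_1(y)\Delta_\theta(ry)\,dy\,,\\
E_2&\le r\int p_t^+(ry)B_2(y)\,dy+\int g(y)\Delta_{t,+}(ry)\Bigl(\int_{ry}^y\xi_2\Bigr)dy\,.
\end{align*}
Let $\uS(y)=\min(S(y),y)$, so that $\uS+\xi_1=S$. In the first integral of each line, use
\[
r\,pB\le\frac\theta2\,f\uS\,p^2+\frac{r^2B^2}{2\theta f\uS}\,.
\]
Averaging over $t\in(0,\theta)$ and using~\eqref{Delta}, we get
\begin{equation}\label{E12}
E_1+E_2\le\int f(y)S(y)\Delta_\theta(ry)\,dy+\frac{r^2}{2\theta}\int\frac{B_1^2+B_2^2}{f\uS}+H\,,
\end{equation}
where
\[
H=\int g(y)\Bigl(\frac1\theta\int_0^\theta\Delta_{t,+}(ry)\,dt\Bigr)\Bigl(\int_{ry}^y\xi_2\Bigr)dy\,.
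\]

\medskip\noindent\emph{Step 5: a Hardy-type bound.}
Let $i\in\{1,2\}$. By the Cauchy--Schwarz inequality and~\eqref{balance},
\[
\int\frac{B_i^2}{f\uS}\le\int g(x)\int_{rx}^x\frac1{\uS(y)}\Bigl(\int_{rx}^y\xi_i\Bigr)^2dy\,dx\,.
\]
On $\{\xi_i>0\}$ we have $S(s)\ge\uS(s)\ge c_is$. Suppose that this set meets $(rx,y)$, and let $s_*$ be the supremum of the intersection. Then $\uS(y)\ge c_is_*$, and
\[
\frac1{\uS(y)}\Bigl(\int_{rx}^y\xi_i\Bigr)^2
\le\frac{I_i(x)}{c_i^2}\,\frac{\log(s_*/(rx))}{s_*}
\le\frac{I_i(x)}{2c_i^2\,rx}\Bigl(1-\frac{r^2x^2}{y^2}\Bigr)\,,
\]
because $(\log v)/v\le(1-v^{-2})/2$ for $v\ge1$. The integral of the last parenthesis over $y\in(rx,x)$ is $(1-r)^2x$. Consequently
\begin{equation}\label{hardy}
\frac{r^2}{2\theta}\int\frac{B_1^2+B_2^2}{f\uS}
\le\frac{1-r}2\Bigl(\frac{\sqrt r}2\,I_1+\frac{2\sqrt r}{(1+r)^2}\,I_2\Bigr)
\le\frac{1-r}2\Bigl(\frac{I_1}2+\frac{2I_2}3\Bigr)\,.
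\end{equation}
Here we used that the maximum of $2\sqrt r/(1+r)^2$ is $3\sqrt3/8<2/3$.

\medskip\noindent\emph{Step 6: the term $H$.}
Consider $y$ at which the integrand of $H$ is positive. Set $z=ry$, $v=S(z)$ and $h=v-z>0$. Since $\xi$ is negative somewhere in $(z,y)$, we have $v<y$. On $(z,y)$ we have $S(s)\ge v$, and hence $\xi(s)\ge v-s$. Therefore
\[
I_1(y)\ge\frac{vh^3}3\,,\qquad \Bigl(\int_{ry}^y\xi_2\Bigr)^2\le\frac{y-v}v\,I_2(y)\,.
\]
As $(v-z)(y-v)/v^2\le(y-z)^2/(4yz)=(1-r)^2/(4r)$, this yields
\[
h^2\int_{ry}^y\xi_2\le\frac{\sqrt3\,(1-r)}{2\sqrt r}\,\sqrt{I_1(y)I_2(y)}\,.
\]

Next, $S_t^{-1}(z)\le z$, so $z+(1-t)p_t(z)=S(S_t^{-1}(z))\le v$. Thus $0\le p_t(z)\le h/(1-t)$, and $\Delta_t(z)\le h^2t/(2(1-\theta))$ for $t\le\theta$. We obtain
\begin{equation}\label{H}
H\le\frac{\sqrt3\,(1-r)^2}{8(1-\theta)}\sqrt{I_1I_2}
\le\frac{1-r}2\cdot\frac{5\sqrt3}{12}\sqrt{I_1I_2}
\le\frac{1-r}2\Bigl(\frac{I_1}2+\frac{I_2}3\Bigr)\,,
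\end{equation}
since $5\sqrt3/12<2/\sqrt6$. Inequalities~\eqref{E3}--\eqref{H} together give~\eqref{remains}.
\end{proof}

\subsection{Finite families of connections}

Consider $n$ connections with the same parameters $a$ and $r$, and with rates $w\in\R_+^n$. Let $\kappa=a\psi^2$ and $X=\sum_iw_i$. Between arrivals and departures, the drift of a function $V(w)$ is
\[
\Omega_\beta V(w)=a\,\partial V(w)+\beta\sum_{i=1}^nw_i\bigl(V(w^i)-V(w)\bigr)\,.
\]
Here $\beta$ is the current loss parameter, $\partial$ is the derivative in the direction $(1,\dots,1)$, and $w^i$ is $w$ with $w_i$ replaced by $rw_i$.

Let $w_{[1]}\ge\cdots\ge w_{[n]}$ be the ordered rates, and define $y_{i,n}\ge0$ by $\P(Y>y_{i,n})=i/n$. Given a \emph{target throughput} $q>0$, set
\begin{equation}\label{defV}
V(w)=\frac1{2h^2}\sum_{i=1}^nw_i^2-\frac1h\sum_{i=1}^ny_{i,n}\,w_{[i]}\,,
\qquad h=\frac q{n\psi}\,,
\end{equation}
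and $V=0$ if $n=0$.

\begin{proposition}\label{passive}
For all $n\ge0$, $w\in\R_+^n$ and $\beta\ge0$,
\begin{equation}\label{passiveq}
\Omega_\beta V(w)\le\Bigl(\frac{\kappa n^2}{q^2}-\beta\Bigr)(X-q)+C\omega(n)\,.
\end{equation}
If $X\le\Xm$, then $-C\omega(n)\le V\le Cn^2$. In this case, removing a connection or adding one with rate $0$ increases $V$ by at most $C\omega(n+1)$. The constant $C$ depends on $q$ only through a positive lower bound.
\end{proposition}

\begin{proof}
The case $n=0$ is clear. Let $N(z)$ be the number of $w_i$ exceeding $z$. Then
\[
\sum_iy_{i,n}w_{[i]}=\int_0^\infty\sum_{i\le N(z)}y_{i,n}\,dz\,.
\]
When $w$ is replaced by $w^i$, this quantity decreases by $\int_{rw_i}^{w_i}y_{N(z),n}\,dz$. Let $W$ have the empirical law of the $w_i/h$. Then $y_{N(z),n}=\chi(z/h)$, and Theorem~\ref{thTransport} gives
\[
\sum_iw_i\bigl(V(w^i)-V(w)\bigr)=-nh\,\E\biggl[W\int_{rW}^W(x-\chi(x))\,dx\biggr]\le-nh(\E W-\psi)=q-X\,.
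\]

Let $\bar y=\E[Y\mid Y>y_{1,n}]\ge y_{1,n}$. By Jensen's inequality, $e^{\bar y^2/4}\le n\,\E e^{Y^2/4}$, so $\bar y\le C\sqrt{\log(n+1)}$. Splitting the range of $Y$ at the $y_{i,n}$ shows that $n\psi\le\bar y+\sum_iy_{i,n}$. Hence
\[
a\,\partial V=\frac a{h^2}\Bigl(X-h\sum_iy_{i,n}\Bigr)\le\frac{\kappa n^2}{q^2}(X-q)+\frac{a\bar y}h\,,
\]
which proves~\eqref{passiveq}.

Suppose now that $X\le\Xm$. The second term of~\eqref{defV} has absolute value at most $\bar y\Xm/h\le C\omega(n)$. The first lies in $[0,Cn^2]$. It decreases when a connection is removed, and increases by at most $C(n+1)$ when one with rate $0$ is added.
\end{proof}

The next estimate concerns the network. It shows that the throughput of a large class is not concentrated on a few connections. Given $T\ge1$, let $M_k$ be the number of class $k$ arrivals in $[0,T]$. Let $D_k\le n_k(0)$ be the number of class $k$ connections present at time $0$ which have left by time $T$. Let $Q_k$ be the sum of the squares of the class $k$ rates.

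\begin{lemma}\label{squares}
For any initial state, $n_k(0)\,\E\int_0^TQ_k(t)\,dt\le CT(1+\E D_k)$.
\end{lemma}

\begin{proof}
Drop the index $k$, and consider the bounded function $U=(2\Xm-X)Q$. A loss for connection $i$ changes $U$ by at most $(1-r)w_iQ-\Xm(1-r^2)w_i^2$. Since $Q^2\le X\sum_iw_i^3$, the contribution of losses to the drift is non-positive. Thus $\Omega_\beta U\le-anQ+C$.

Arrivals do not change $U$, and there are at most $M+D$ departures. Hence $\E\int_0^Tn(t)Q(t)\,dt\le C(T+\E D)$. The result follows from $n(0)\le n(t)+D$ and $Q\le\Xm^2$.
\end{proof}

\section{Limit theorem for the sharing of bandwidth}\label{secFair}

No condition on the offered loads is needed in this section.

\begin{definition}
A \emph{tagged family} $\cI$ of class $k$ is a set of class $k$ connections, where membership is decided at time $0$ or upon arrival, by a rule which does not anticipate the future. The number of its members present at time $t$ is $n_\cI(t)$, and their total rate is $X_\cI(t)$. Its \emph{fair share} is
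\[
\phi_\cI(t)=\frac{n_\cI(t)}{n_k(t)}\,\phi_k(n(t))\,,
\]
with $\phi_\cI(t)=0$ if $n_k(t)=0$.
\end{definition}

Examples are the whole class, or the connections with file sizes in a given set.

\begin{proposition}\label{block}
For every $\eta>0$ there are an integer $T\ge1$ and a constant $C_\eta$ with the following property. For any initial state, with $n=n(0)$, and any tagged family $\cI$ of any class $k$,
\[
n_k^2\,\biggl|\frac1T\,\E\int_0^TX_\cI(t)\,dt-\phi_\cI(0)\biggr|
\le\eta|n|^2+C_\eta\Bigl(1+\sum_{l=1}^Kn_l^{3/2}\,\E D_l\Bigr)\,.
\]
\end{proposition}

\begin{proof}
We partition the connections into groups in one of two ways. Either the groups are the classes, or class $k$ is further split into $\cI$ and its complement. A group $i$ inherits the parameters and the column of $A$ of its class. Feasibility, $P_n$ and $\phi$ are then defined for groups as they were for classes, using the initial sizes $n_i$. By the Cauchy--Schwarz inequality, $\phi_i$ is the initial fair share of group~$i$.

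Fix a positive vector $v$ such that $2v$ is feasible. Let $0<\eps<1/2$ and $T\ge1$, and define
\[
\widehat X_i=\frac1T\,\E\int_0^TX_i(t)\,dt\,,\qquad
q=\frac12\Bigl(\widehat X+(1-\eps)\phi+\eps v\Bigr)\,.
\]
The vector $q$ is deterministic. Since $\widehat X$ and $\phi$ are feasible,
\[
q\ge\eps v/2\,,\qquad q\ge\phi/4\,,\qquad Aq\le(1-\eps/4)\bar u\,.
\]
By~\eqref{loss}, in every state,
\begin{equation}\label{network}
\sum_i\beta_i(u)(q_i-X_i)=\sum_i\delta_i(q_i-X_i)+\sum_jd_j(u_j)\bigl((Aq)_j-u_j\bigr)\le C_\eps\,.
\end{equation}
Indeed, the term of node $j$ is positive only if $u_j<(1-\eps/4)\bar u_j$.

Let $V_i$ be the function~\eqref{defV} for group $i$ with target $q_i$. Class $l$ has at most $2M_l+D_l$ arrivals and departures in $[0,T]$. Integrating Proposition~\ref{passive} for $\sum_iV_i$ and using~\eqref{network}, we get
\begin{multline*}
\E\int_0^T\sum_i\frac{\kappa_in_i(t)^2}{q_i^2}\,(X_i(t)-q_i)\,dt\\
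\ge-C_\eps\Bigl(|n|^2+\sum_l\E\bigl[(1+n_l+M_l)^{3/2}(T+M_l+D_l)\bigr]\Bigr).
\end{multline*}
For a group of class $l$, we have $|n_i(t)^2-n_i^2|\le2(n_l+M_l)(M_l+D_l)$. Since $M_l$ is Poisson and $D_l\le n_l$, it follows that
\begin{equation}\label{minty}
\sum_i\frac{\kappa_in_i^2}{q_i^2}\,(\widehat X_i-q_i)\ge-C_\eps\,\mathcal E\,,
\end{equation}
where
\[
\mathcal E=\frac{|n|^2}T+\sum_ln_l^{3/2}\,\E D_l+C_T(1+|n|)^{3/2}.
\]

We conclude by a quantitative form of the monotonicity argument of Minty~\cite{Min}. The sums below are over the groups with $n_i>0$. Since $\widehat X-q\le q-\phi+\eps\phi$ and $q\ge\phi/4$, inequality~\eqref{minty} gives
\[
\sum_i\frac{\kappa_in_i^2}{q_i^2}\,(q_i-\phi_i)\ge-C_\eps\mathcal E-16\,\eps P_n(\phi)\,.
\]
Subtract this from~\eqref{optim}, taken at $x=q$:
\[
\sum_i\kappa_in_i^2\,\frac{q_i+\phi_i}{q_i^2\phi_i^2}\,(q_i-\phi_i)^2\le C_\eps\mathcal E+16\,\eps P_n(\phi)\,.
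\]
Now $q_i,\phi_i\le\Xm$, $P_n(\phi)\le P_n(v)\le C|n|^2$, and $|\widehat X_i-\phi_i|\le2|q_i-\phi_i|+C\eps$. So every group, in either partition, satisfies
\begin{equation}\label{group}
n_i^2\,(\widehat X_i-\phi_i)^2\le C\eps|n|^2+C_\eps\mathcal E\,.
\end{equation}

If $n_\cI\ge n_k/2$, apply~\eqref{group} to $\cI$. Otherwise, apply it to class $k$ and to the complement of $\cI$, and take the difference. In both cases $n_k^2(\widehat X_\cI-\phi_\cI)^2\le C\eps|n|^2+C_\eps\mathcal E$, and hence
\[
n_k^2\,|\widehat X_\cI-\phi_\cI|\le\frac\eta4|n|^2+\frac1\eta\bigl(C\eps|n|^2+C_\eps\mathcal E\bigr)\,.
\]
Choose $\eps$ small, and then $T$ large. Finally, bound the term in $(1+|n|)^{3/2}$ by $\eta|n|^2/4$ plus a constant.
\end{proof}

The following is the first main result. Populations and time are both scaled by a large factor $R$, and all parameters of the network stay fixed.

\begin{theorem}\label{thFair}
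For each $R$, consider any initial state with $|n(0)|\le R$ and any tagged family $\cI$ of class $k$. Then, for every $t_0>0$, uniformly in these choices,
\[
\lim_{R\to\infty}\E\sup_{t\le t_0}\biggl|\frac1R\int_0^{Rt}\Bigl(\frac{n_k(s)}R\Bigr)^2\bigl(X_\cI(s)-\phi_\cI(s)\bigr)\,ds\biggr|=0\,.
\]
\end{theorem}

\begin{proof}
Fix $\eta>0$, and take $T$ from Proposition~\ref{block}. Let $m$ be $R$ plus the number of arrivals in $[0,Rt_0+T]$. On this interval, $m$ bounds $|n(s)|$, the number of arrivals, and the number of departures. Moreover, $m/R$ converges in every $L^p$, $p<\infty$, to $m_0=1+t_0\sum_l\lambda_l$. For $0\le i\le Rt_0/T$, set
\[
Y_i=\Bigl(\frac{n_k(iT)}R\Bigr)^2\int_{iT}^{(i+1)T}\bigl(X_\cI(s)-\phi_\cI(iT)\bigr)\,ds\,.
\]

We have $(n_k/R)^2\phi_\cI=z_kz_\cI\phi_k(z)$, where $z=n/R$ and $z_\cI=n_\cI/R$. This is a continuous function of $(z,z_\cI)$. On $\{m\le2m_0R\}$, all but $O(\sqrt R)$ of the blocks $[iT,(i+1)T]$ contain at most $\sqrt R$ arrivals and departures. All integrands are bounded by $C(m/R)^2$. By uniform continuity and uniform integrability, the normalized integral in the statement can be replaced by $R^{-1}\sum_{i\le Rt/T}Y_i$.

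Let $Y_i'$ be the conditional expectation of $Y_i$ given the past at time $iT$. By Doob's inequality,
\[
\E\max_p\Bigl|\sum_{i\le p}(Y_i-Y_i')\Bigr|=O(\sqrt R)\,.
\]
Apply Proposition~\ref{block} at each time $iT$. The departures in all the blocks add up to at most $m$, so
\[
\frac1R\,\E\sum_i|Y_i'|\le\eta\Bigl(t_0+\frac TR\Bigr)\frac{\E m^2}{R^2}+\frac{C_\eta}{R^3}\bigl(Rt_0+T+T\,\E m^{5/2}\bigr)\,.
\]
The right side tends to $\eta t_0m_0^2$, and $\eta$ is arbitrary.
\end{proof}

\begin{corollary}
Suppose that the class $k$ sizes, including the initial residual sizes, are independent and exponential with parameter $\nu_k$, and that $|n(0)|\le R$. Then the processes $(n(Rt)/R,\ t\ge0)$ are tight as $R\to\infty$. Any limit $z$ a.s.\ satisfies
\[
z_k(t)=z_k(0)+\lambda_kt-\nu_k\int_0^tx_k(s)\,ds\,,
\]
where, for a.e.\ $s$, the vector $x(s)$ is feasible and $x_k(s)=\phi_k(z(s))$ whenever $z_k(s)>0$.
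\end{corollary}

\begin{proof}
Arrivals and departures have the bounded intensities $\lambda_k$ and $\nu_kX_k$, so their martingale parts vanish in the scaling. The processes $R^{-1}\int_0^{Rt}X(s)\,ds$ have feasible derivatives, and so are uniformly Lipschitz. This gives tightness, the equation, and the feasibility of $x$. Theorem~\ref{thFair}, applied to the whole class, gives $\int_0^tz_k^2\,(x_k-\phi_k(z))\,ds=0$ for all $t$.
\end{proof}

This is the fluid model of Kelly and Williams~\cite{KW}, with $\alpha=2$ and weights $\kappa_k$.

\section{Equilibrium behavior}\label{secEqui}

\subsection{The stability region}

The network regenerates whenever it empties. A \emph{cycle} consists of an idle period and the following busy period. The network is called \emph{stable} if the length of a cycle has a finite mean. Set
\[
\gamma=\max_{1\le j\le J}\frac{(A\rho)_j}{\bar u_j}\,.
\]

\begin{theorem}\label{thStab}
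The network of Section~\ref{secMod} is stable if and only if $\gamma<1$. In this case it has a unique stationary distribution $\pi$, the law of the process converges to $\pi$ in total variation from any initial state, and $\E_\pi|n|^2<\infty$.
\end{theorem}

The proof uses one estimate for large populations and one for small populations.

\subsection{Drift for a large population}

\begin{proposition}\label{drift}
If $\gamma<1$, there are a function $L\ge0$ of the state and an integer $T\ge1$ such that, for any initial state,
\[
\E L(T)-L(0)\le-c\,|n(0)|^2+C\,.
\]
\end{proposition}

\begin{proof}
The vector $\tilde\rho=\rho/\gamma$ is feasible. We first work in one class, and omit the index $k$ except from $n_k=n_k(0)$ and $L_k$. Let
\[
e(\sigma)=\frac{\lambda\bar G(\sigma)}\rho\,,\qquad
\vartheta(\sigma)=\Bigl(1-\gamma\int_0^\sigma e\Bigr)^{-2},\qquad
\Theta(\sigma)=\int_0^\sigma\vartheta\,.
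\]
Thus $e$ is a probability density, $\vartheta$ is bounded and Lipschitz, and $\vartheta'=2\gamma e\,\vartheta^{3/2}$. Let $F_t(\sigma)$ be the number of connections of the class with residual size greater than $\sigma$ at time $t$, and let $F=F_0$. For $0<\eps<1$, define
\[
L_k(t)=\eps\,n_k(t)^3+\int_0^\infty F_t(\sigma)^3\,\vartheta(\sigma)\,d\sigma\,.
\]
The integral is the fluid Lyapunov function of Paganini \emph{et al.}~\cite{PTFA}. The first term will absorb the departure terms of Proposition~\ref{block}. Let $\eta>0$, and take $T$ from that proposition.

\medskip\noindent\emph{Arrivals.}
The number $M(\sigma)$ of arrivals in $[0,T]$ with size greater than $\sigma$ is Poisson with mean $\lambda T\bar G(\sigma)$. By convexity, the new connections add at most $(F+M(\sigma))^3-F^3$ to $F_T(\sigma)^3$, and similarly for $n_k(T)^3$. Since $\bar G$ is integrable, their mean contribution to $L_k(T)$ is at most
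\[
3T\rho\int F^2\vartheta\,e+3\eps\lambda Tn_k^2+C_T(1+n_k)\,.
\]

\medskip\noindent\emph{Initial connections.}
Their departures reduce the first term by at least $\eps n_k^2D$. Label them so that their initial residual sizes satisfy $\sigma_1\ge\sigma_2\ge\cdots$, and let $s_i\le\sigma_i$ be the amount of data sent by connection $i$ in $[0,T]$. At time $T$, their part of the integral is
\[
\sum_{i,i',i''}\Theta\bigl(\min(\sigma_i-s_i,\,\sigma_{i'}-s_{i'},\,\sigma_{i''}-s_{i''})\bigr)
\le\sum_i\bigl(i^3-(i-1)^3\bigr)\,\Theta(\sigma_i-s_i)\,,
\]
with equality when all $s_i=0$. Set $b_i=(i^3-(i-1)^3)\vartheta(\sigma_i)\le Cn_k^2$. Since $\vartheta$ is Lipschitz, the right side is at most
\[
\int F^3\vartheta-\sum_ib_is_i+Cn_k^2\sum_is_i^2\,.
\]

We have $\sum_is_i^2\le T\int_0^TQ$. By Lemma~\ref{squares}, the mean of the last term is at most $C_Tn_k(1+\E D)$. For the middle term, apply Proposition~\ref{block} to the tagged families $\{i:b_i>b\}$ and integrate over $0<b<Cn_k^2$. If $n_k>0$, this gives, with $\phi=\phi_k(n)$,
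\[
\E\sum_ib_is_i\ge T\,\frac\phi{n_k}\sum_ib_i-C\eta T|n|^2-C_\eta\Bigl(1+\sum_ln_l^{3/2}\,\E D_l\Bigr)\,.
\]

\medskip\noindent\emph{The main term.}
The following computation is that of~\cite{PTFA}, for $\alpha=2$. We have $\sum_ib_i=n_k^3+\int F^3\vartheta'$. With $H=F\sqrt\vartheta$,
\begin{align*}
3\rho\int F^2\vartheta\,e-\frac\phi{n_k}\sum_ib_i
&=\int\Bigl(3\rho H^2-\frac{2\gamma\phi}{n_k}H^3\Bigr)e-n_k^2\phi\\
&\le n_k^2\Bigl(\frac{\rho^3}{\gamma^2\phi^2}-\phi\Bigr)
=\tilde\rho^{\,2}n_k^2\Bigl(\frac{\gamma\tilde\rho}{\phi^2}-\frac\phi{\tilde\rho^{\,2}}\Bigr)\,,
\end{align*}
where the integrand was maximized over $H\ge0$.

Restore the indices, and set $L=\sum_k\kappa_kL_k/\tilde\rho_k^{\,2}$. Use~\eqref{optim} at $x=\tilde\rho$ and the inequality $\phi_k/\tilde\rho_k^{\,2}\ge2/\tilde\rho_k-1/\phi_k$. Summing over the non-empty classes,
\[
\sum_k\frac{\kappa_kn_k^2\tilde\rho_k}{\phi_k^2}\le P_n(\phi)\le P_n(\tilde\rho)\,,
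\qquad
\sum_k\frac{\kappa_kn_k^2\phi_k}{\tilde\rho_k^{\,2}}\ge2P_n(\tilde\rho)-P_n(\phi)\ge P_n(\tilde\rho)\,.
\]
Collecting the estimates, we obtain
\begin{align*}
\E L(T)-L(0)\le{}&-(1-\gamma)TP_n(\tilde\rho)+C(\eps+\eta)T|n|^2+C_\eta(1+|n|)\\
&+\sum_k\Bigl(C_\eta\bigl(1+n_k^{3/2}\bigr)-c\,\eps n_k^2\Bigr)\E D_k\,,
\end{align*}
where $c$ and $C$ do not depend on $\eps$ or $\eta$. Since $P_n(\tilde\rho)\ge c|n|^2$, we can fix $\eps$ and $\eta$ so small that the first line is at most $-c|n|^2+C$. The second line is bounded above, because $0\le D_k\le n_k$ and the coefficient of $\E D_k$ is negative for large $n_k$.
\end{proof}

\subsection{Return to the empty state}

The loss intensities are unbounded even for a small population. The next lemma shows that every connection is nevertheless served.

\begin{lemma}\label{small}
For every $n_0\ge1$ there is $c_0\in(0,1)$ with the following property. From any state with $|n|\le n_0$, with probability at least $c_0$, there is no arrival in $[0,1]$ and every connection either leaves or sends at least $c_0$ units of data in $[0,1]$.
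\end{lemma}

\begin{proof}
Condition on the absence of arrivals. The drift of $X_k$ gives
\[
(1-r_k)\,\E\int_0^1\beta_kQ_k\,dt\le\Xm+a_kn_0\,.
\]
If $u_j>\bar u_j/2$, then $A_{jk}X_k>\bar u_j/(2K)$ for some $k$, and
\[
\beta_kQ_k\ge A_{jk}d_j(u_j)X_k^2/n_0\ge c\,d_j(u_j)/n_0\,.
\]
The total loss intensity is $\sum_k\delta_kX_k+\sum_ju_jd_j(u_j)$, which is therefore at most $C+Cn_0\sum_k\beta_kQ_k$. So the mean number of losses in $[0,1]$ is at most some integer $m\ge1$ depending only on $n_0$.

Divide $[0,1]$ into $2m$ equal intervals. On one of them, the probability of having no loss is at least $1/2$. On this event, each class $k$ connection leaves or sends at least $a_k/(8m^2)$ units of data.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thStab}]
Suppose that the cycle length $\tau$ is integrable. All the data arriving in a cycle are sent in that cycle. By Wald's identity,
\[
(A\rho)_j\,\E\tau=\E\int_0^\tau u_j(t)\,dt<\bar u_j\,\E\tau\,,
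\]
so $\gamma<1$.

Conversely, let $\gamma<1$ and take any initial state. Sum Proposition~\ref{drift} over successive blocks of length $T$. Within a block, $|n|$ can increase only by arrivals. Hence there is a constant $C_0$, independent of the initial state, such that
\begin{equation}\label{cesaro}
\limsup_{m\to\infty}\frac1m\sum_{t=0}^{m-1}\E|n(t)|^2\le C_0\,.
\end{equation}
Choose $n_0\ge1$ with $n_0^2\ge2C_0$, and take $c_0$ from Lemma~\ref{small}.

Let $Z(t)=\sum_i(\sigma_i(t)-b)^+$, where the sum is over all connections present. Choose $b$ so that $\sum_k\lambda_k\int_b^\infty\bar G_k\le c_0^2/4$. By Lemma~\ref{small},
\[
\E Z(t+1)\le\E Z(t)+\frac{c_0^2}4-c_0^2\,\P\Bigl(|n(t)|\le n_0,\ \max_i\sigma_i(t)>b+1\Bigr)\,.
\]
So the Ces\`aro averages of the last probability have upper limit at most $1/4$. With~\eqref{cesaro}, this gives
\[
\liminf_{m\to\infty}\frac1m\sum_{t=0}^{m-1}\P\bigl(|n(t)|\le n_0,\ \sigma_i(t)\le b+1\text{ for all }i\bigr)\ge\frac14\,.
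\]
From such a state, apply Lemma~\ref{small} $\ell+1$ times, with $\ell=\lceil(b+1)/c_0\rceil$. With probability at least $c_0^{\ell+1}$, the network is empty throughout $[\ell,\ell+1]$. Hence
\begin{equation}\label{empty}
\liminf_{t\to\infty}\frac1t\int_0^t\P(n(s)=0)\,ds\ge\frac{c_0^{\ell+1}}4\,.
\end{equation}

In particular, the probability of ever reaching the empty state is bounded below, uniformly in the initial state. By L\'evy's zero-one law, this probability is $1$. The cycles are therefore i.i.d.\ and a.s.\ finite. Idle periods are exponential. If $\E\tau$ were infinite, the fraction of idle time would tend to $0$, which contradicts~\eqref{empty}. So the network is stable.

The law of $\tau$ has a density, because of the idle period. A regenerative process with an a.s.\ finite delay and an integrable, absolutely continuous cycle length converges in total variation to its stationary law; see Asmussen~\cite[Chapter~VI]{Asm}. This gives the existence and uniqueness of $\pi$ and the convergence. Finally, \eqref{cesaro} and Fatou's lemma give $\E_\pi|n|^2\le C_0$.
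\end{proof}

\subsection{Exponential sizes near saturation}

For exponential sizes, the function~\eqref{defV} can be added directly to the Lyapunov function of Bonald and Massouli\'e~\cite{BM}. This gives a quantitative bound.

\begin{proposition}
Suppose that the sizes are exponential, that $d_j(v)\le C(\bar u_j-v)^{-2}$ for all $j$, and that $\gamma=1-\eps<1$. Then
\[
\E_\pi|n|^2\le C\,\eps^{-2}\log(2/\eps)\,.
\]
The constant is uniform over arrival rates bounded away from $0$, the other parameters being fixed.
\end{proposition}

\begin{proof}
Take $q=(1+\eps/2)\rho$, so that $Aq\le(1-\eps/2)\bar u$. Let $V_k$ be the function~\eqref{defV} for class $k$ with target $q_k$. The function
\[
U=\sum_k\Bigl(V_k+\frac{\kappa_kn_k^3}{3\nu_kq_k^2}\Bigr)
\]
is bounded below. The cubic term of class $k$ has drift at most $\kappa_kn_k^2(\rho_k-X_k)/q_k^2+C(1+n_k)$. Arrivals and departures have bounded intensities, and the left side of~\eqref{network} is now at most $C/\eps$. By Proposition~\ref{passive}, the drift of $U$ is at most
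\[
-c\,\eps|n|^2+C\omega(|n|+1)+\frac C\eps\ \le\ -\frac c2\,\eps|n|^2+\frac C\eps\log\frac2\eps\,.
\]
Start from the empty state, average over time, and apply Theorem~\ref{thStab} and Fatou's lemma.
\end{proof}

\subsection*{Future Work}

Three features of TCP are not covered here: positive initial windows, round-trip times depending on the load, and delayed feedback. The first two are allowed in~\cite{GR10}. With a positive initial window, an arrival may raise~\eqref{defV} by an amount of order $n^2$, which our estimates do not absorb. With delays, the cancellation~\eqref{network} is lost. It would be interesting to know whether any of these features reduces the stability region.

\end{document}
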